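\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Lap}{\triangle_k}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Bi}{\operatorname{Bi}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bu}{\mathbf u}
\newcommand{\ba}{\mathbf a}
\newcommand{\bz}{\mathbf z}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}

\title{Fredholm Backstepping for the Linearized Navier--Stokes Channel,
with Sharp Overshoot Exponents in 3D}
\author{Claude}
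\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearized Poiseuille flow in a periodic 2-D or 3-D channel is stabilized, at every
Reynolds number $Re$ and every decay rate $\omega$, by static feedback to the velocity
of one wall, with overshoot at most $e^{C\Phi}$. The constant $C$ is absolute, and
$\Phi\asymp\omega^{1/2}Re^{1/2}+\omega^{1/4}Re^{3/4}$ when $Re\ge1$ and $\omega$ is
bounded away from zero. As in Krstic's 2-D theorem (2026), whose overshoot is not
quantified, a Fredholm transformation carries each actuated wavenumber onto a shifted
no-slip Stokes system. The present transformation needs no spectral data, no
pre-feedback and no excluded parameter values. In 3-D, in the same range and for
streamwise period at least one, every wall control has overshoot at least
$ce^{c\Phi}$. At a fixed rate the logarithm of the optimal 3-D overshoot is therefore
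of order $Re^{3/4}$. In 2-D we prove the matching lower bound for $\omega\ge Re$, and
along a sequence $Re_n\to\infty$ with $\omega_n\asymp\log^3Re_n$ and suitable periods.
Along that sequence the Orr--Sommerfeld operator has a stable eigenvalue of geometric
multiplicity two. This answers a question of Krstic, and shows that one wall velocity
component cannot deliver every rate for every channel.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem}

A feedback for plane Poiseuille flow is judged by two numbers, the rate $\omega$ and the
overshoot $M$ in the estimate $\|\bu(t)\|\le Me^{-\omega t}\|\bu(0)\|$ for the linearized
flow. The rate can be assigned at will. This paper is about the overshoot, and how it
must grow with the Reynolds number.

Vazquez and Krstic \cite{VK07} stabilized the 2-D channel from one wall. A dynamic law
for the normal velocity makes their plant causal in the wall-normal variable, and Volterra
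backstepping does the rest. Damping of the target appears in \cite{VTC08}, and the 3-D
channel in \cite{VSK09}. Finite-dimensional spectral designs are due to Barbu
\cite{Barbu} and Munteanu \cite{Mun11,Mun12}.

The closest work is that of Krstic \cite{K26}, which brings Fredholm backstepping
\cite{CL15} to this flow. Its Theorem 1 provides, for the periodic 2-D channel and any
$Re$ and $\omega$, a static feedback through both velocity components of one wall whose
closed loop is an analytic semigroup decaying at rate $\omega$. The target is a shifted
Stokes system. The gain is built from the eigenvectors of a pre-compensated
Orr--Sommerfeld operator, with design parameters that must avoid exceptional sets.
Three matters are left unsettled there. The overshoot is not estimated, although a
condition number near $10^7$ is observed at $Re=30000$. The 3-D case is only
anticipated. And the argument for using two inputs is conditional on a two-dimensional
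Orr--Sommerfeld eigenspace, whose existence is posed as open; the degeneracies computed
in \cite{Shanthini} are Jordan blocks. The later extensions to convection \cite{KL26}
and to two-phase flow \cite{KM26} also state their estimates with unquantified constants.

For a fixed plant, the dependence of the overshoot on the rate is better understood.
Bounds $e^{C\sqrt\omega}$ are proved for 1-D heat equations in \cite{CN17} and for
internally controlled 2-D Navier--Stokes flow in \cite{Xiang}. Quantitative Fredholm
backstepping for self-adjoint and skew-adjoint operators is developed in \cite{GHMXZ},
and the optimal overshoot of finite-dimensional systems is studied in \cite{QW26}. For
the channel, limits on the suppression of transient growth are examined in
\cite{MQMW}. We know of no earlier result that determines the growth of the optimal
overshoot in $Re$.

\subsection{Contributions}
\begin{enumerate}
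\item \emph{A quantitative Fredholm design in two and three dimensions.}
Theorem~\ref{thm:main} keeps the static one-wall feedback and the Stokes target of
\cite{K26}. It bounds the gain and the overshoot by $e^{C\Phi}$, uniformly in the periods
of the channel. At a fixed rate, the actuated band has width of order $Re^{1/2}$ in place
of $Re$. One feature of \cite{K26} is given up: the normal gain is not small.
\item \emph{The exponents are optimal in three dimensions.} For $Re\ge1$, streamwise
period at least one and $\omega$ bounded away from zero, Theorem~\ref{thm:lower} gives
the lower bound $ce^{c\Phi}$. It applies to all wall controls, including nonlinear,
dynamic and open-loop ones.
\item \emph{Double eigenspaces exist.} Theorem~\ref{thm:double} constructs them along a
sequence of Reynolds numbers and wavenumbers. For these channels, at rates of order
$\log^3Re$, neither input of the 2-D design can be dropped, and the lower bound
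$e^{c\Phi}$ holds in 2-D as well.
\end{enumerate}
At a fixed rate in 2-D we do not determine the exponent of $Re$. Our bounds place it
between $1/2$ and $3/4$.

Several tools are borrowed. Spending the normal input on spatial causality is the idea of
\cite{VK07}. The Volterra kernel is constructed as in \cite{SK04}, with an estimate of
the type found in \cite{CN17}. Complex Gaussians are a known obstruction to controlling
Kolmogorov equations \cite{BHHR,DR21}. Airy approximation along complex paths is
classical in hydrodynamic stability \cite{DrazinReid}; see \cite{AH26} for a recent
rigorous construction of wall eigenvalues.

\subsection{A roadmap in finite-dimensional terms}

At one wavenumber the plant has two inputs, and the normal one can be traded for the
pressure at the unactuated wall. Tying that pressure to the wall shear leaves a
single-input system in strict-feedback form, which a triangular change of variables
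reduces to a canonical form, the heat equation. The Stokes target is not in
strict-feedback form, but one reflection about the centerline puts it there. Plant and
target then share a canonical form, so no eigenvectors are needed. The lower bounds are
quantitative Hautus tests: a slow left eigenvector that the inputs barely reach forces a
large transient. Table~\ref{tab:map} locates the steps.

\begin{table}[ht]
\centering\small
\caption{The steps and their matrix counterparts.}\label{tab:map}
\begin{tabular}{lll}
\hline
\textbf{Step}&\textbf{Matrix counterpart}&\textbf{Location}\\
\hline
Elimination of the pressure&Change of input&Lemma~\ref{lem:form}\\
Volterra factor&Canonical form of the plant&Lemma~\ref{lem:volt}\\
Reflection&Canonical form of the target&Lemma~\ref{lem:stokes}\\
Static normal feedback&Solvability of an algebraic loop&Lemma~\ref{lem:trans}\\
Lower bounds&Hautus test with a residual&Lemma~\ref{lem:test}\\
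Double eigenspace&Two blocks with a common eigenvalue&Section~\ref{sec:double}\\
\hline
\end{tabular}
\end{table}

\section{Linearized channel flow and its wall inputs}\label{sec:model}

Let $d\in\{2,3\}$ and $\Omega=\mathbb T\times(0,1)$. The torus $\mathbb T$ has a
streamwise coordinate $x_1$ of period $L_1$ and, if $d=3$, a spanwise coordinate $x_3$ of
period $L_3$. Put $\nu=1/Re$ and $U(y)=4y(1-y)$. The perturbation $\bu=(u,V,W)$, with $W$
absent if $d=2$, obeys
\begin{equation}\label{eq:plant}
\bu_t+U\bu_{x_1}+U'V\,(1,0,0)+\nabla p=\nu\triangle\bu,\qquad
\operatorname{div}\bu=0,\qquad \bu|_{y=0}=0,
\end{equation}
with periodic pressure. The input is $\bu|_{y=1}$. Fields may be complex, $\|\cdot\|$ is
the $L^2$ norm, and $c,C$ are positive absolute constants unless stated otherwise.

Let $\mathbb L$ be the space of divergence-free $L^2$ fields with $V|_{y=0}=0$. Let
$\mathbb H\subset\mathbb L$ be the subspace on which also $V|_{y=1}=0$, and $\mathbb P$
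the orthogonal projection onto it. The kernel of $\mathbb P$ consists of the potential
flows, which the normal input creates instantaneously.

Expand in the modes $e^{i(k_1x_1+k_3x_3)}$, with $k_3=0$ if $d=2$. (Our wavenumbers are
$2\pi$ times those of \cite{K26}.) Write
\[
\kappa=|k|,\qquad \Lap=\partial_y^2-\kappa^2,\qquad \cI z=\int_0^yz,\qquad
\phi*z=\int_0^y\phi(y-\eta)z(\eta)\dd\eta .
\]
For $k\ne0$ a mode of $\mathbb L$ is described by $\ba=(a,b)\in\cH\coloneqq L^2(0,1)^2$,
where
\[
a=(k_1u+k_3W)/\kappa,\qquad b=(k_1W-k_3u)/\kappa,\qquad V=-i\kappa\,\cI a .
\]
If $d=2$, second components are deleted throughout. The energy norm of the mode lies
between $\|\ba\|$ and $(1+\kappa)\|\ba\|$. Its velocity at the upper wall is
$\tr\ba\coloneqq\big(\ba(1),-i\kappa\int_0^1a\big)$. Set
\begin{gather*}
\cH_0=\Big\{\ba\in\cH:\int_0^1a=0\Big\},\qquad \mathbf h=(\cosh\kappa y,0),\\
\cD=\{\ba\in H^2(0,1)^2:\ba(0)=0\},\qquad \cD_0=\{\ba\in\cD\cap\cH_0:\ba(1)=0\}.
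\end{gather*}
Then $\cH_0$ represents $\mathbb H$, and $\mathbf h$ spans the kernel of $\mathbb P$. The
no-slip Stokes operator $S_k$ acts in $\cH_0$ with domain $\cD_0$. It is self-adjoint and
nonpositive for the energy norm. At $k=0$ we have $V=0$, we take $\ba=(u,W)$ and
$\cH_0=\cH$, and the plant is $\ba_t=\nu\ba_{yy}$.

Fix $\omega>0$ and define
\begin{gather}
\mathsf M\ba=(a-\kappa^2\cI^2a,\ b),\qquad
\cP\bz=\bz''+q(y)\bz+\int_0^yf(y,\eta)\bz(\eta)\dd\eta,\label{eq:P}\\
q=\frac{\omega-ik_1U}{\nu},\qquad
f=\frac i\nu\begin{pmatrix}
k_1\big[U'(\eta)-8\kappa^{-1}\sinh\kappa(y-\eta)\big]&0\\[2pt]
-k_3U'(y)\cosh\kappa(y-\eta)&0\end{pmatrix},\notag
\end{gather}
with $f=0$ at $k=0$. Note that $\mathsf M\mathbf h$ is the constant $\mathbf e=(1,0)$.

\begin{lemma}[Elimination of the pressure]\label{lem:form}
Let $k\ne0$, $\ba\in\cD$, $\ba_t\in\cH$ and $\mathbf m=\mathsf M\ba$. The momentum
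equations in \eqref{eq:plant} hold for some $p\in H^1(0,1)$ if and only if, for some
$\varpi\in\mathbb C$,
\begin{equation}\label{eq:form}
\mathbf m_t=\nu\cP\mathbf m-(\nu\kappa^2+\omega)\mathbf m+\varpi\,\mathbf e .
\end{equation}
In that case $\varpi=-i\kappa\,p(0)$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\section{Controller and main result}

\subsection{Controller and stabilization theorem}

Put
\begin{equation}\label{eq:Phi}
K=\sqrt{(\omega+2)Re},\qquad \Phi=1+K+\sqrt{K\,Re}.
\end{equation}
For $Re\ge1$ and $\omega\ge\omega_0>0$ we have
$\Phi\asymp\omega^{1/2}Re^{1/2}+\omega^{1/4}Re^{3/4}$, with constants depending on
$\omega_0$. Only the wavenumbers with $\kappa<K$ are actuated. For these, let
\begin{equation}\label{eq:tau}
\tau=1+\kappa+4\sqrt{(\kappa+\omega)Re}\le C\Phi,\qquad \Lambda=C_0\tau,
\end{equation}
where $C_0$ is the absolute constant of Lemma~\ref{lem:trans}.

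Besides $\mathsf M$, the transformation has three factors. The first is
$\mathsf V\bz=\bz+\int_0^y\cK(y,\eta)\bz(\eta)\dd\eta$, where, on $0\le\eta\le y\le1$,
\begin{equation}\label{eq:kernel}
\begin{gathered}
\cK_{yy}-\cK_{\eta\eta}=-q(y)\cK-f(y,\eta)-\int_\eta^yf(y,s)\cK(s,\eta)\dd s,\\
\cK(y,0)=0,\qquad \cK(y,y)=-\tfrac12(\cI q)(y)\,\mathrm{Id}.
\end{gathered}
\end{equation}
The second is the convolution
\[
\mathsf C\bz=\bz-\Lambda\,\bbe*z_1,\qquad \bbe\coloneqq\mathsf V^{-1}\mathbf e .
\]
The third is defined on $\cH_0$ and contains the reflection:
\begin{equation}\label{eq:E}
\begin{gathered}
\mathsf E\bal=\big((1-g*)^{-1}G\,\cI\alpha_1,\ \alpha_2\big),\qquad
g(y)=\frac{2\kappa\cosh\kappa(1-y)}{\sinh\kappa},\\
G\psi(y)=\psi'(y)-\frac{\kappa}{\sinh\kappa}\big[\psi(y)\cosh\kappa+\psi(1-y)\big].
\end{gathered}
\end{equation}
For $k\ne0$ set $R_k=\mathsf M^{-1}\mathsf V\mathsf C\mathsf E:\cH_0\to\cH$. We shall
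prove that each $\ba\in\cH$ is uniquely $R_k\bal+s\mathbf h$ with $\bal\in\cH_0$ and
$s\in\mathbb C$, and we write $T_k\ba=\bal$. At $k=0$ set $R_0=\mathsf V$ and
$T_0=\mathsf V^{-1}$. The feedback is
\begin{equation}\label{eq:feedback}
\bu|_{y=1}=F\bu,\qquad
F_k=\tr\,(R_k-1)T_k\quad(\kappa<K),\qquad F_k=0\quad(\kappa\ge K).
\end{equation}
As in \cite{K26}, the normal component of this condition is built into the state space:
$X$ is the set of $\bu\in\mathbb L$ that satisfy it. A closed-loop solution is a function
$\bu\in C([0,\infty);X)\cap C^1((0,\infty);X)$ satisfying \eqref{eq:plant} and
\eqref{eq:feedback} for $t>0$, with $\bu(t)\in H^2(\Omega)$ and $p(t)\in H^1(\Omega)$.

\begin{theorem}[Rapid stabilization with explicit overshoot]\label{thm:main}
There is an absolute constant $C$ such that the following holds for $d\in\{2,3\}$, all
periods, all $Re>0$ and all $\omega>0$.
\begin{enumerate}
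\item[(i)] The gain $F:\mathbb L\to L^2(\mathbb T)^d$ is real and of finite rank,
$F=F\mathbb P$, and $\|F\|\le e^{C\Phi}$. The map $\mathbb P:X\to\mathbb H$ is an
isomorphism.
\item[(ii)] Each initial field in $X$ has a unique closed-loop solution. These solutions
form an analytic semigroup, are real for real data, and satisfy
\begin{equation}\label{eq:decay}
\|\bu(t)\|\le e^{C\Phi}e^{-\omega t}\|\mathbb P\bu(0)\|
\le e^{C\Phi}e^{-\omega t}\|\bu(0)\|,\qquad t\ge0 .
\end{equation}
\item[(iii)] For $\kappa<K$, the map $R_k$ is the identity plus an integral operator with
bounded kernel. It is an isomorphism from $\cH_0$ onto the $k$-th mode of $X$, and it
conjugates the shifted Stokes system $\bal_t=(S_k-\omega)\bal$ to the closed loop.
\end{enumerate}
\end{theorem}

\subsection{Why this overshoot, and why more than one input}

To compare with arbitrary controllers, we impose no condition at the upper wall.

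\begin{definition}[Optimal overshoot]
A trajectory is a distributional solution of \eqref{eq:plant} in
$C([0,\infty);\mathbb L)\cap L^2_{\rm loc}((0,\infty);H^1(\Omega))$. The optimal overshoot
$M_*$ is the infimum of the numbers $M$ such that every $\bu_0\in\mathbb H$ admits a
trajectory with
\[
\mathbb P\bu(0)=\bu_0,\qquad \|\bu(t)\|\le Me^{-\omega t}\|\bu_0\|\quad(t\ge0).
\]
\end{definition}

Real and complex fields give the same $M_*$. Theorem~\ref{thm:main} shows that
$1\le M_*\le e^{C\Phi}$.

\begin{theorem}[Lower bound for all wall controls]\label{thm:lower}
For each $\omega_0>0$ there is $c=c(\omega_0)>0$ such that, whenever $Re\ge1$, $L_1\ge1$
and $\omega\ge\omega_0$,
\[
M_*\ge c\,e^{c\Phi}\quad(d=3),\qquad\qquad M_*\ge c\,e^{c\sqrt{\omega Re}}\quad(d=2).
\]
In particular, for $d=3$ and fixed $\omega$, $\log M_*\asymp Re^{3/4}$ as $Re\to\infty$.
\end{theorem}

The 2-D bound matches Theorem~\ref{thm:main} when $\omega\ge Re$. By the next result, the
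term $\omega^{1/4}Re^{3/4}$ is needed in 2-D too.

\begin{theorem}[Double Orr--Sommerfeld eigenspaces]\label{thm:double}
Let $d=2$. There are $Re_n\to\infty$, $k_n\to\infty$ and $\lambda_n\in\mathbb C$, with
$\omega_n\coloneqq-2\Re\lambda_n\asymp\log^3Re_n$, such that the following holds for
$Re=Re_n$ and every period $L_1\in(2\pi/k_n)\mathbb N$.
\begin{enumerate}
\item[(i)] At $(k,\lambda)=(k_n,\lambda_n)$ the Orr--Sommerfeld problem
\begin{equation}\label{eq:OS}
(\nu\Lap-ikU-\lambda)\Lap V-8ikV=0,\qquad V\in H^2_0(0,1),
\end{equation}
has two linearly independent solutions.
\item[(ii)] No linear state feedback through the tangential velocity alone, or the normal
velocity alone, of the upper wall achieves the rate $\omega_n$.
\item[(iii)] With both components available, $\log M_*\asymp\Phi\asymp
\omega_n^{1/4}Re_n^{3/4}$ at the rate $\omega_n$.
\end{enumerate}
\end{theorem}

Since $k_n\to\infty$, these periods can be chosen to converge to any given length.
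Sections~\ref{sec:design}--\ref{sec:phys} prove Theorem~\ref{thm:main},
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:double}
proves Theorem~\ref{thm:double}.

\section{Fredholm design and closed-loop stability}\label{sec:design}

Fix $k$ with $0<\kappa<K$. We use two facts about convolution with a smooth $\phi$.
First,
\begin{equation}\label{eq:conv}
(\phi*z)''=\phi*z''+z'(0)\,\phi\qquad(z\in H^2,\ z(0)=0).
\end{equation}
Second, if $|\phi|\le Ae^{By}$, the Neumann series gives
$(1-\phi*)^{-1}=1+\phi^\sharp*$, with $\phi^\sharp$ smooth and
\begin{equation}\label{eq:neumann}
|\phi^\sharp|\le Ae^{(A+B)y}.
\end{equation}

\subsection{Volterra factor}

The choice \eqref{eq:tau} ensures
\begin{equation}\label{eq:coef}
|q|\le\tau^2,\qquad |f(y,\eta)|\le\tau^3e^{\tau(y-\eta)} .
\end{equation}

\begin{lemma}[Kernel bounds]\label{lem:volt}
Problem \eqref{eq:kernel} has a smooth solution, and $\cP\mathsf V\bz=\mathsf V\bz''$ for
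$\bz\in\cD$. The inverse of $\mathsf V$ has the same form, with a smooth kernel. Both
kernels satisfy
\[
|\cK|\le\tau e^{2\tau(2y-\eta)},\qquad |\cK_y|\le C\tau^2e^{2\tau(2y-\eta)} .
\]
The same holds at $k=0$.
\end{lemma}

The proof is in Appendix~\ref{app}. It follows that
\begin{equation}\label{eq:beta}
\beta_1(0)=1,\qquad |\bbe|\le2e^{4\tau y},\qquad |\bbe'|\le C\tau e^{4\tau y}.
\end{equation}
Moreover $0<g\le2\tau$, and the inverse of $1-\kappa^2\cI^2$ is
$1+\kappa\sinh(\kappa\,\cdot)*$. Hence, by \eqref{eq:neumann}, each of $\mathsf M$,
$\mathsf V$, $\mathsf C$, $1-g*$ and their inverses is the identity plus a Volterra
operator whose kernel is smooth and bounded by $e^{C\tau}$.

\subsection{Stokes target in strict-feedback form}

Let $\ell(z)=\kappa^{-1}\int_0^1\sinh\kappa(1-y)\,z(y)\dd y$.

\begin{lemma}[Reflection]\label{lem:stokes}
\begin{enumerate}
\item[(i)] $G$ is an isomorphism from $H^1_0(0,1)$ onto $\ker\ell\subset L^2(0,1)$, and
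$c\|\psi'\|\le\|G\psi\|\le C(1+\kappa)\|\psi'\|$.
\item[(ii)] If $\bal\in\cD_0$, then $\mathsf E\bal\in\cD$ and
$\mathsf ES_k\bal=\nu\Lap\mathsf E\bal$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bound is immediate. For $\psi\in H^1_0$, integration by parts and the
addition formula give
\[
\ell(G\psi)=\int_0^1\psi\Big[\cosh\kappa(1-y)
-\frac{\cosh\kappa\,\sinh\kappa(1-y)+\sinh\kappa y}{\sinh\kappa}\Big]\dd y=0 .
\]
Let the subscripts $e,o$ denote even and odd parts about $y=1/2$. Put
$t_-=\kappa\tanh(\kappa/2)\le\kappa$ and $t_+=\kappa\coth(\kappa/2)\le2+\kappa$. The
equation $G\psi=z$ reads
\begin{equation}\label{eq:parity}
\psi_e'-t_-\psi_o=z_o,\qquad \psi_o'-t_+\psi_e=z_e ,
\end{equation}
and implies $\Lap\psi_e=z_o'+t_-z_e$. For any $z\in L^2$ the last equation has a unique
solution $\psi_e\in H^1_0$. It is even, and
$\|\psi_e'\|^2+\kappa^2\|\psi_e\|^2\le\|z\|^2$. The second equation of \eqref{eq:parity}
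then determines the odd function $\psi_o$, with $\|\psi_o'\|\le C\|z\|$. The first holds
as well, since its residual is odd and has zero derivative.

This proves the lower bound. It also shows that $z\in G(H^1_0)$ under the single linear
condition $\psi_o(1)=0$. So the range has codimension at most one, and equals $\ker\ell$.

(ii) On the second component $S_k$ is $\nu\Lap$, and there is nothing to prove. Let
$\psi=\cI\alpha_1\in H^3\cap H^2_0$ and $z=G\psi\in H^2\cap H^1_0$. The Stokes pressure is
harmonic, so the wall-normal equation gives
\[
\cI(S_k\bal)_1=\nu\Lap\psi+\phi\in H^1_0,\qquad \Lap\phi=0 .
\]
The expression $G$ commutes with $\Lap$, and
\[
G\sinh\kappa y=0,\qquad G\sinh\kappa(1-y)=-2\kappa\cosh\kappa(1-y).
\]
Therefore $G\cI(S_k\bal)_1=\nu\Lap z+\gamma g$ for some scalar $\gamma$. The left side is
annihilated by $\ell$, whereas $\ell(\Lap z)=-z'(0)\kappa^{-1}\sinh\kappa$ and
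$\ell(g)=\kappa^{-1}\sinh\kappa$. Thus $\gamma=\nu z'(0)$.

Finally let $w=(1-g*)^{-1}z$. Then $w(0)=0$ and $w'(0)=z'(0)$, and \eqref{eq:conv} gives
$\Lap z+z'(0)g=(1-g*)\Lap w$.
\end{proof}

\subsection{Transversality to the potential flow}

By Lemma~\ref{lem:stokes}(i), $R_k\cH_0$ is the kernel of the functional
\[
\ell^\sharp(\ba)=\ell\big((1-g*)\,[\mathsf C^{-1}\mathsf V^{-1}\mathsf M\ba]_1\big),
\qquad \|\ell^\sharp\|\le e^{C\tau}.
\]
The constraint $\ell^\sharp(\ba)=0$ can be solved for the normal wall velocity exactly
when $\ell^\sharp(\mathbf h)\ne0$. The factor $\mathsf C$ is there to guarantee this for
every plant.

\begin{lemma}[Transversality]\label{lem:trans}
If the absolute constant $C_0$ is large enough, then $|\ell^\sharp(\mathbf h)|\ge1$.
\end{lemma}

\begin{proof}
Extend $g$ by zero and $\beta_1$ by the constant $\beta_1(1)$ to $y>1$. Since
$\mathsf V^{-1}\mathsf M\mathbf h=\bbe$, the number $\ell^\sharp(\mathbf h)$ is the value
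at $y=1$ of the continuous, exponentially bounded function
\[
\kappa^{-1}\sinh(\kappa\,\cdot)*(1-g*)(1-\Lambda\beta_1*)^{-1}\beta_1 .
\]
With hats denoting Laplace transforms, its transform is
\[
N(s)=\frac{(1-\hat g(s))\,B(s)}{(s^2-\kappa^2)\,(s-\Lambda B(s))},\qquad
B(s)\coloneqq s\hat\beta_1(s)=1+\widehat{\beta_1'}(s).
\]
By \eqref{eq:beta} and $g\le2\tau$, for large $C_0$ the quantities $|B-1|$, $|\hat g|$
and $\kappa/|s|$ are at most $1/100$ on $\Re s\ge\Lambda/2$. By Rouch\'e's theorem,
$s-\Lambda B(s)$ has exactly one zero $s_*$ in this half-plane, and
$|s_*-\Lambda|\le\Lambda/100$. Cauchy's estimate gives $|\Lambda B'(s_*)|\le1/10$. The
residue of $e^sN(s)$ at $s_*$ therefore has modulus at least
$\frac12\Lambda^{-2}e^{0.99\Lambda}$.

We have $|N(s)|\le C|s|^{-2}$ on the line $\Re s=\Lambda/2$, and also for large $|s|$ to
its right. Moving the inversion contour to that line yields
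\[
|\ell^\sharp(\mathbf h)|\ge\Lambda^{-2}\big(\tfrac12e^{0.99\Lambda}-C\Lambda e^{\Lambda/2}\big).
\]
This exceeds one for large $C_0$, because $\Lambda\ge C_0$.
\end{proof}

\subsection{Closed loop at one wavenumber}

\begin{proposition}[Conjugacy to the Stokes target]\label{prop:mode}
Let $0\le\kappa<K$.
\begin{enumerate}
\item[(i)] $T_k$ is well defined, and $\|R_k\|+\|T_k\|+\|F_k\|\le e^{C\tau}$.
\item[(ii)] The normal component of $\tr\ba=F_k\ba$ holds if and only if
$\ba\in R_k\cH_0$. The set of $\ba\in\cD$ satisfying all its components is $R_k\cD_0$.
\item[(iii)] The closed-loop solutions are exactly
$\ba(t)=R_ke^{t(S_k-\omega)}T_k\ba(0)$, with $\ba(0)\in R_k\cH_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $k\ne0$.

(i) By Lemmas~\ref{lem:volt} and \ref{lem:stokes}, $R_k:\cH_0\to\ker\ell^\sharp$ and its
inverse have norm at most $e^{C\tau}$. By Lemma~\ref{lem:trans}, so does
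\[
T_k\ba=R_k^{-1}\big(\ba-\mathbf h\,\ell^\sharp(\ba)/\ell^\sharp(\mathbf h)\big).
\]
From the form of the factors, $R_k-1$ is an integral operator with kernel bounded by
$e^{C\tau}$. It maps $\cH_0$ into $H^1$ and $\cH_0\cap H^1$ into $H^2$. Its images vanish
at $y=0$, because $\cI\alpha_1$ vanishes at both walls. The kernel bound gives the bound
on $F_k$.

(ii) Write $\ba=R_k\bal+s\mathbf h$. Since $\int_0^1\alpha_1=0$, the normal component of
$\tr\ba-F_k\ba$ is $-is\sinh\kappa$. It vanishes exactly when $s=0$. In that case the
mapping properties of $R_k-1$ show that $\ba\in\cD$ if and only if $\bal\in\cD$. The
tangential components of $\tr\ba-F_k\ba$ then equal $\bal(1)$.

(iii) Let $\bal\in\cD_0$, $\mathbf w=\mathsf E\bal$ and
$\mathbf m=\mathsf MR_k\bal=\mathsf V\mathsf C\mathbf w$. Lemma~\ref{lem:volt} and
\eqref{eq:conv} give
$\cP\mathbf m=\mathsf V\mathsf C\mathbf w''-\Lambda w_1'(0)\mathbf e$. With
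Lemma~\ref{lem:stokes}(ii) this becomes
\begin{equation}\label{eq:inter}
\mathsf MR_k(S_k-\omega)\bal
=\nu\cP\mathbf m-(\nu\kappa^2+\omega)\mathbf m+\nu\Lambda w_1'(0)\,\mathbf e .
\end{equation}
By Lemma~\ref{lem:form} and (ii), $R_k$ maps target solutions to closed-loop solutions.

Conversely, a closed-loop solution is $R_k\bal(t)$ with $\bal(t)\in\cD_0$ for $t>0$.
Subtracting \eqref{eq:inter} from \eqref{eq:form} shows that
$R_k(\bal_t-(S_k-\omega)\bal)$ is a multiple of $\mathbf h$. By Lemma~\ref{lem:trans} it
is zero.

At $k=0$ there is no $\mathbf h$, no $\varpi$ and no normal component. The same argument
applies with $R_0=\mathsf V$ and uses only Lemma~\ref{lem:volt}.
\end{proof}

\section{Closed loop in physical variables}\label{sec:phys}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The modes with $\kappa\ge K$ carry no-slip conditions at both walls. On their closed span
in $\mathbb H$, the plant is a first-order perturbation of the Stokes operator. It
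therefore generates an analytic semigroup whose domain lies in $H^2$, with pressure in
$H^1$. Since $|U'|\le4$ and $2|uV|\le|\bu|^2$, on this span
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\bu\|^2\le(2-\nu K^2)\|\bu\|^2=-\omega\|\bu\|^2 .
\]
The finitely many remaining modes are covered by Proposition~\ref{prop:mode}, which also
gives (iii). Passing to the energy norm costs a factor of at most $1+\kappa\le\tau$.
Since $T_k\mathbf h=0$, we have $T_k=T_k\mathbb P$. Hence $F=F\mathbb P$, and $R_kT_k$
inverts $\mathbb P:R_k\cH_0\to\cH_0$. Parseval's identity and $\tau\le C\Phi$ now give
\eqref{eq:decay} and the bound on $F$.

A real field satisfies $\ba(-k)=-\overline{\ba(k)}$ for $k\ne0$. Replacing $k$ by $-k$
conjugates $q$ and $f$, and hence $R_k$ and $T_k$, while $R_0$ is real. So $F$ and the
semigroup preserve real fields.
\end{proof}

\section{Overshoot that no wall control avoids}\label{sec:lower}

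In this section and the next, $k\ge1$ is a streamwise wavenumber of the channel, and
$k_3=0$. Define
\[
H_\lambda=\nu\Lap-ikU-\lambda,\qquad O_\lambda\varphi=\Lap H_\lambda\varphi-8ik\varphi .
\]
The operator $O_\lambda$ is the transpose of the one in \eqref{eq:OS}.

\begin{lemma}[Hautus test with a residual]\label{lem:test}
Let $\Re\lambda>-\omega$. Let $\varphi\in C^\infty[0,1]$ vanish near $y=1$, with
$\varphi(0)=\varphi'(0)=0$. Then
\[
(\omega+\Re\lambda)\|\varphi\|\le M_*\|O_\lambda\varphi\| .
\]
If $d=3$, the same inequality holds with $H_\lambda$ in place of $O_\lambda$.
\end{lemma}

\begin{proof}
Normalize the measure of $\mathbb T$ to one, and consider the $k$-th mode of a trajectory
with overshoot $M$. It satisfies $\Lap V_t=H_0\Lap V-8ikV$, with $V\in H^2$ and
$V(0)=V_y(0)=0$ for almost every $t$. So $j(t)=\int_0^1V\Lap\varphi$ obeys
$j'=\lambda j+\int_0^1V\,O_\lambda\varphi$, with no boundary terms. Since
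$e^{-\lambda t}j(t)\to0$,
\[
|j(0)|\le M\|\bu_0\|\,\|O_\lambda\varphi\|/(\omega+\Re\lambda).
\]
Potential flows have $\Lap V=0$ and do not contribute to $j(0)$. Take for $\bu_0$ the
planar mode with normal component $\bar\varphi$. Then
\[
|j(0)|=\|\varphi'\|^2+k^2\|\varphi\|^2=k^2\|\bu_0\|^2\ge\|\varphi\|\,\|\bu_0\|,
\]
which proves the first claim.

If $d=3$, then $W_t=H_0W$, because $k_3=0$. Repeat the argument with $j=\int_0^1W\varphi$
and $\bu_0=(0,0,\bar\varphi)e^{ikx_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\omega Re\ge64\pi^2$ and $\omega^3Re\ge256$. Otherwise $\Phi$ is bounded in
terms of $\omega_0$, and $M_*\ge1$ suffices.

\emph{Step 1: spanwise velocity at the centerline, $d=3$.} Since $L_1\ge1$, there is a
wavenumber with $\frac14\sqrt{\omega Re}\le k\le\frac12\sqrt{\omega Re}$. Put
\[
\gamma=2e^{-i\pi/4}\sqrt{k/\nu},\qquad \zeta=e^{-\gamma(y-1/2)^2/2},\qquad
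\lambda=-\nu k^2-ik-\nu\gamma .
\]
As $U=1-4(y-\frac12)^2$, we have $H_\lambda\zeta=0$. Also
$-\Re\lambda\le\omega/4+(\nu\omega)^{1/4}\le\omega/2$. Fix $\chi\in C_c^\infty(0,1)$ equal
to one on $[\frac14,\frac34]$. Then
\[
\|\chi\zeta\|\ge c|\gamma|^{-1/4},\qquad
\|H_\lambda(\chi\zeta)\|\le C\nu|\gamma|e^{-\Re\gamma/32}.
\]
Since $|\gamma|\ge\omega^{1/4}Re^{3/4}$, Lemma~\ref{lem:test} gives
$M_*\ge c\exp(c\,\omega^{1/4}Re^{3/4})$.

\emph{Step 2: the mean mode, $d=2,3$.} This step is the analogue of the classical lower
bound for fast controls of the heat equation \cite{Guichal}. The mean streamwise velocity
of a trajectory with overshoot $M$ solves $u_t=\nu u_{yy}$, with $u|_{y=0}=0$. Take a
datum $\bu_0=(u_0(y),0,0)$ and let $N=\sqrt{\omega Re/2}$. On $|s|\le N$ the function
\[
\tilde u(s,\cdot)=\nu\int_0^\infty e^{-\nu s^2t}u(t,\cdot)\dd t
\]
is even and analytic in $s$, with norm at most $M\|u_0\|/N^2$. Now let $\chi$ equal one on
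$[0,\frac12]$ and vanish near $1$, and put
$D(s)=\int_0^1\tilde u\,(\chi''-2s\chi')e^{-sy}\dd y$. Testing the equation against
$\chi\sinh sy$ gives
\[
\int_0^1u_0\,\chi\sinh sy\dd y=\tfrac12\big(D(s)-D(-s)\big).
\]
Multiply by $se^{s^2/(4N)}$ and integrate over $[-iN,iN]$. The right side becomes
$\int D(s)se^{s^2/(4N)}\dd s$. Move its contour to the right half of the circle $|s|=N$.
There $|D|\le CM\|u_0\|N^{-1}e^{-\Re s/2}$ and $\Re\big(s^2/(4N)-s/2\big)\le-N/4$. Hence
\[
\Big|\int_0^1u_0\,\chi\,\Upsilon\dd y\Big|\le CMNe^{-N/4}\|u_0\|,\qquad
\Upsilon(y)\coloneqq\int_{-N}^N\sigma\sin(\sigma y)\,e^{-\sigma^2/(4N)}\dd\sigma .
\]
For $0\le y\le1/N$ the last integrand is nonnegative, so $\Upsilon(y)\ge cy$. The choice
$u_0=\chi\Upsilon$ gives $M_*\ge cN^{-5/2}e^{N/4}\ge c\,e^{c\sqrt{\omega Re}}$.

For $d=3$, the larger of the two exponents is at least $c(\omega_0)\Phi$.
\end{proof}

Step 1 uses neither wall condition, so its bound persists if both walls are actuated.

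\section{One wall input does not always suffice}\label{sec:double}

We look for a solution of $O_\lambda\zeta=0$ that is clamped at both walls and decays away
from the lower wall at the fast viscous rate, with no tail $e^{-ky}$. Such a solution is
close to an Airy function. An Airy function has no double zero, but the curvature of $U$
adds a thin layer at the wall. We tune $k$ and $Re$ so that this layer cancels the Airy
slope.

\subsection{Scaling}

Let $a_1<0$ be the first zero of $\Ai$, and $A_1=\Ai'(a_1)>0$. Let $(s,w)$ range over the
closed unit ball of $\mathbb C^2$ centered at $(-1,\log A_1-1)$. For a large integer $n$,
define $r>0$ and $\delta>0$ by
\[
\frac{r^3}3+\frac{|a_1|r}2-\frac\pi6=2\pi n-\Im w,\qquad
\delta=r^2\exp\Big(\Re w-\frac{\sqrt3}2|a_1|r\Big).
\]
Thus $r\to\infty$, and $\delta$ is exponentially small in $r$. All estimates below hold
for large $n$, uniformly in $(s,w)$. Set
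\begin{equation}\label{eq:params}
\begin{gathered}
\mu=re^{-i\pi/6},\qquad \epsilon=\delta e^{-i\pi/6},\qquad z_0=a_1+s/\mu,\\
k=r/\delta,\qquad \nu=4r\delta^2,\qquad \lambda=-4r^3+4i\mu z_0 .
\end{gathered}
\end{equation}
These choices give
\begin{equation}\label{eq:Theta}
|e^{\mu^3/3}|=1,\qquad \Theta\coloneqq\epsilon\mu^{-2}e^{\mu^3/3-\mu z_0}=e^{w-s}.
\end{equation}
Substitute $y=\epsilon(z-z_0)$, and let primes denote $\partial_z$. Then
$H_\lambda=4i\mu(\partial_z^2-Q)$, and $O_\lambda\zeta=0$ is equivalent to
\begin{equation}\label{eq:sys}
\zeta''=Q\zeta+2\epsilon v,\qquad v''=\mu^2v+\zeta,\qquad Q\coloneqq z-\epsilon(z-z_0)^2 .
\end{equation}
The solutions $Z=(\zeta,\zeta',v,v')$ are entire, and $\zeta$ determines $Z$. The lower
wall is at $z_0$ and the centerline at $z_c=z_0+1/(2\epsilon)$. The system is invariant
under the reflection $z\mapsto2z_c-z$. For any two solutions, differentiation shows that
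\[
[Z,\tilde Z]\coloneqq\zeta\tilde\zeta'-\zeta'\tilde\zeta+2\epsilon(v\tilde v'-v'\tilde v)
\]
is constant. We follow solutions along the polygonal path through $z_c$,
$z_1\coloneqq r^3e^{-i\pi/3}$, $0$ and $z_0$.

\subsection{Decay toward the centerline}

Parametrize $[z_1,z_c]$ by $z=z_1+e^{i\phi}t$, $0\le t\le t_c$. Here $\phi=\pi/6+o(1)$ and
$t_c\sim1/(2\delta)$. With dots for $\partial_t$, put
\[
J=\Re\big(e^{-i\pi/4}\dot\zeta\bar\zeta\big),\qquad E=|\dot v|^2+r^2|v|^2 .
\]
Call a solution \emph{recessive} if $J+E\le0$ at $t_c$.

\begin{lemma}[Dichotomy]\label{lem:cone}
\begin{enumerate}
\item[(i)] A recessive solution satisfies
\[
\int_0^{t_c}e^{\Gamma(t)}|Z|^2\dd t\le C|Z(z_1)|^2,\qquad
\Gamma(t)\coloneqq\tfrac14\int_0^t(r^3+t')^{1/2}\dd t' .
\]
\item[(ii)] If the reflection of $Z$ is not recessive, then
$\int_0^{t_c}e^{-5rt}|Z|^2\dd t\le Cr^2|Z(z_1)|^2$.
\end{enumerate}
\end{lemma}

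\begin{proof}
On the segment, $y$ stays within $O(\delta r^3)$ of $[0,\frac12]$, and
$Q=z_0+(z-z_0)(1-y)$. Hence
\[
e^{2i\phi}Q=(r^3+it)(1-\Re y)(1+o(1)),\qquad
\Re\big(e^{-i\pi/4}e^{2i\phi}Q\big)\ge\tfrac13(r^3+t).
\]
From \eqref{eq:sys} we obtain
\[
\dot J\ge\tfrac13\big(|\dot\zeta|^2+(r^3+t)|\zeta|^2\big)-|\zeta|^2-E,\qquad
|\dot E|\le(2r+1)E+|\zeta|^2 .
\]
If $5r\le\gamma\le\frac14(r^3+t)^{1/2}$, then
$\gamma|J|\le\frac18\big(|\dot\zeta|^2+(r^3+t)|\zeta|^2\big)$. Therefore
\[
\tfrac{\mathrm d}{\mathrm dt}(J\pm E)\pm\gamma\,(J\pm E)\ge\tfrac15|Z|^2 .
\]
For (i), integrate the upper inequality with $\gamma=\dot\Gamma$. For (ii), note that
reflection changes the sign of $J(t_c)$ and preserves $E(t_c)$. So the hypothesis says
$(J-E)(t_c)<0$, and we integrate the lower inequality with $\gamma=5r$.
\end{proof}

\subsection{Recessive solutions at the wall}

We write $O(r^{-\infty})$ for a quantity that is $O(r^{-m})$ for every $m$. We use the
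following facts \cite[\S9.7 and (9.10.13)]{DLMF}. With $\xi=\frac23\Re z^{3/2}$, in the
sector $|\arg z|\le\pi/3$,
\[
|\Ai|+|\Ai'|\le C(1+|z|)e^{-\xi},\qquad |\Bi|+|\Bi'|\le C(1+|z|)e^{\xi}.
\]
Also $\Ai$ is bounded on $\mathbb R$, and $\int_{\mathbb R}e^{\mu z}\Ai(z)\dd z=e^{\mu^3/3}$
for $\Re\mu>0$.

\begin{lemma}[Airy region]\label{lem:airy}
A nonzero recessive solution has $\zeta(0)\ne0$. When normalized by $\zeta(0)=\Ai(0)$, it
satisfies $|Z(z_1)|\le r^C$ and, at $z=0$,
\[
\zeta'=\Ai'(0)+O(r^{-\infty}),\qquad \mu v-v'=e^{\mu^3/3}+O(1/r),\qquad \mu v+v'=O(1/r).
\]
\end{lemma}

\begin{proof}
Normalize first by $|Z(0)|=1$. Let $Z^0$ have the same data at $0$ and solve
$\zeta''=z\zeta$, $v''=\mu^2v+\zeta$. Consider the path formed by $[0,z_1]$ and the piece
$0\le t\le2/r$ of $[z_1,z_c]$. On the first part, $\xi=0$ and $\mu z$ is imaginary. On the
second, $\xi$ increases, $\xi\le3\sqrt r$, and $|e^{\pm\mu z}|\le e^2$.

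So the propagator of the system for $Z^0$ is $O(r^C)$ between points of the first part,
and $O(e^{C\sqrt r})$ on the whole path. The coefficients of the two systems differ by
$O(\delta r^6)$. Gronwall's inequality gives $|Z-Z^0|\le\delta^{1/2}$ on the path, and in
particular $|Z(z_1)|\le r^C$. Since $\Gamma(1/r)\ge\sqrt r/4$, Lemma~\ref{lem:cone}(i)
provides a point $z_2$, with $1/r\le t\le2/r$, at which $Z$ is $O(r^{-\infty})$. The same
is then true of $Z^0(z_2)$.

Write $\zeta^0=c_1\Ai+c_2\Bi$, and let $\xi_2=\xi(z_2)$. Wronskians at $z_2$ give
$c_1=O(r^{-\infty})e^{\xi_2}$ and $c_2=O(r^{-\infty})e^{-\xi_2}$. Thus $c_2\Bi$ and its
derivative are $O(r^{-\infty})$ on the path up to $z_2$. On the half-line
$z_2+\mathbb R_+$ we have $\Re z^{1/2}\ge cr^{3/2}\gg r$, so the integral of
$c_1e^{\pm\mu z}\Ai$ over it is $O(r^{-\infty})$. Integrate the identity
\[
\big(e^{\pm\mu z}((v^0)'\mp\mu v^0)\big)'=e^{\pm\mu z}\zeta^0
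\]
from $0$ to $z_2$ and deform the contour to the real axis. The result is
\[
(\pm\mu v-v')(0)=c_1\int_0^\infty e^{\pm\mu z}\Ai(z)\dd z+O(r^{-\infty}).
\]
The integral is $e^{\mu^3/3}+O(1/r)$ for the upper sign and $O(1/r)$ for the lower one.
Also $(\zeta,\zeta')(0)=c_1(\Ai,\Ai')(0)+O(r^{-\infty})$. Hence $|Z(0)|=1$ forces
$|c_1|\asymp1$, and rescaling gives the statement.
\end{proof}

\begin{lemma}[Wall values]\label{lem:wall}
A normalized recessive solution satisfies
\[
\mu\zeta(z_0)=A_1s+\Theta+O(1/r),\qquad \zeta'(z_0)=A_1-\Theta+O(1/r),\qquad
|\epsilon v(z_0)|\asymp r .
\]
\end{lemma}

\begin{proof}
Let $m=\max_{[0,z_0]}|\zeta|$. Along this segment $\Re(-\mu z)$ increases linearly from
zero, with slope comparable to $r$. Variation of constants gives
\[
v(z)=\frac{(\mu v-v')(0)}{2\mu}e^{-\mu z}+\frac{(\mu v+v')(0)}{2\mu}e^{\mu z}
+\int_0^z\frac{\sinh\mu(z-\sigma)}{\mu}\zeta(\sigma)\dd\sigma .
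\]
By Lemma~\ref{lem:airy} and \eqref{eq:Theta},
\begin{equation}\label{eq:layer}
2\epsilon v(z)=\mu\,\Theta\,e^{-\mu(z-z_0)}\big(1+O((1+m)/r)\big).
\end{equation}
The Cauchy kernel of Airy's equation satisfies
$\mathcal G(z,\sigma)=z-\sigma+O(|z-\sigma|^3)$ and $\mathcal G_z=1+O(|z-\sigma|^2)$. We
have
\[
\zeta(z)=\Ai(z)+O(r^{-\infty})
+\int_0^z\mathcal G(z,\sigma)\big[2\epsilon v-\epsilon(\sigma-z_0)^2\zeta\big]\dd\sigma ,
\]
together with the differentiated formula. Inserting \eqref{eq:layer} gives
$m\le C+C(r^{-2}+\delta)m$, so $m\le C$. Up to exponentially small terms,
\[
\int_0^{z_0}(z_0-\sigma)e^{-\mu(\sigma-z_0)}\dd\sigma=\mu^{-2},\qquad
\int_0^{z_0}e^{-\mu(\sigma-z_0)}\dd\sigma=-\mu^{-1}.
\]
Hence $\zeta(z_0)=\Ai(z_0)+\Theta/\mu+O(r^{-2})$ and
$\zeta'(z_0)=\Ai'(z_0)-\Theta+O(1/r)$. Expanding $\Ai$ at $a_1$ gives the first two
claims. The third is \eqref{eq:layer} at $z_0$.
\end{proof}

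\subsection{Proof of Theorem \ref{thm:double}}

\begin{proof}
\emph{Step 1: a recessive solution clamped at the upper wall.} Let $\tilde Z$ be the
solution with $\tilde Z(z_0)=(0,0,0,1)$. By Gronwall's inequality,
$|\tilde Z(z_1)|\le e^{Cr^6}$. Nonzero recessive solutions exist, for example the one with
data $(1,0,0,0)$ at $z_c$. For any normalized recessive $Z$, Lemma~\ref{lem:wall} gives
\begin{equation}\label{eq:pair}
|[Z,\tilde Z]|=|2\epsilon v(z_0)|\ge1 .
\end{equation}
Suppose that the reflection of $\tilde Z$ is not recessive. Integrate \eqref{eq:pair} over
$[t_c-1,t_c]$ and use both parts of Lemma~\ref{lem:cone}. This gives
\[
1\le\exp\big(Cr^6+\tfrac52rt_c-\tfrac12\Gamma(t_c-1)\big).
\]
That is false, since $\Gamma(t_c-1)\ge c\delta^{-3/2}$ and $t_c\le1/\delta$. So the
reflection of $\tilde Z$ is recessive. From now on $Z$ denotes its normalization. It
depends continuously on $(s,w)$, and $\zeta=\zeta'=0$ at $y=1$.

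\emph{Step 2: tuning.} By Lemma~\ref{lem:wall}, the continuous maps
$(s,w)\mapsto(\mu\zeta(z_0),\zeta'(z_0))$ converge uniformly, as $n\to\infty$, to
\[
(s,w)\mapsto\big(A_1s+e^{w-s},\ A_1-e^{w-s}\big).
\]
The only zero of this map in the ball is the center, where its Jacobian is $-A_1^2\ne0$.
By stability of the Brouwer degree, for each large $n$ there is $(s,w)$ with
$\zeta(z_0)=\zeta'(z_0)=0$. Define $k_n$, $Re_n$ and $\lambda_n$ by \eqref{eq:params} at
this point. Then
\[
\log Re_n\asymp r,\qquad \omega_n\sim8r^3,\qquad
\Phi\asymp\omega_n^{1/4}Re_n^{3/4}\asymp\delta^{-3/2}.
\]

\emph{Step 3: proof of (i) and (ii).} Now $\zeta$ and $\tilde\zeta$ are both clamped at
both walls, and they are independent by \eqref{eq:pair}. The operator
$O_\lambda:H^2_0\to H^{-2}$ is a compact perturbation of $\nu\partial_y^4$, so it is
Fredholm of index zero. Its transpose \eqref{eq:OS} therefore has two independent
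solutions too.

Part (ii) follows as in \cite[Proposition 1]{K26}. At wavenumber $k_n$, a feedback through
one component is a scalar functional, and it vanishes on some nonzero eigenfunction. To
cover feedbacks that mix wavenumbers, use instead the transposed eigenspace. In the
identity for $j'$ in Lemma~\ref{lem:test}, with $\varphi$ a clamped solution of
$O_\lambda\varphi=0$, the only extra terms are
$\nu V_y(1)\varphi_{yy}(1)-\nu V(1)\varphi_{yyy}(1)$. Some nonzero $\varphi$ has
$\varphi_{yy}(1)=0$, and some has $\varphi_{yyy}(1)=0$. With a single input component we
thus obtain $j'=\lambda_nj$ whatever the control, and $\Re\lambda_n=-\omega_n/2$.

\emph{Step 4: proof of (iii).} By Lemma~\ref{lem:cone}(i), $|Z|\le e^{-c\delta^{-3/2}}$ at
some point within distance one of $z_c$. On the complex disk
$|y-\frac12|\le\eta_0\le\frac14$, whose radius in $z$ is $\eta_0/\delta$, we have
$|Q|\le C/\delta$. There $(\zeta,\delta^{1/2}\zeta',v,\delta^{1/2}v')$ solves a linear
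system with coefficients $O(\delta^{-1/2})$. For a small absolute $\eta_0$, Gronwall's
inequality gives $|Z|\le e^{-c\delta^{-3/2}}$ on the whole disk, with a smaller $c$.

Fix $\chi$ equal to one on $[0,\frac12]$ and to zero on $[\frac12+\eta_0,1]$. The function
$O_\lambda(\chi\zeta)$ is supported in $[\frac12,\frac12+\eta_0]$ and bounded there by
$\delta^{-C}|Z|$. So $\|O_\lambda(\chi\zeta)\|\le e^{-c\delta^{-3/2}}$.

At the wall, $|\zeta''(z_0)|=|2\epsilon v(z_0)|\ge1$, while Gronwall's inequality from
$z=0$ gives $|\zeta'''|\le e^{Cr^2}$ on $|z-z_0|\le1$. Taylor's formula yields
$\|\chi\zeta\|\ge e^{-Cr^2}$. Since $r^2\ll\delta^{-3/2}$, Lemma~\ref{lem:test} gives
$\log M_*\ge c\delta^{-3/2}$. The upper bound is Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}

A Fredholm transformation onto the no-slip Stokes target can be built without the
Orr--Sommerfeld spectrum, because the target is one reflection away from strict-feedback
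form. The resulting static feedback works in two and three dimensions, with gain and
overshoot bounded independently of the periods.

In three dimensions, for $Re\ge1$, $L_1\ge1$ and rates bounded away from zero, the
exponent $\omega^{1/2}Re^{1/2}+\omega^{1/4}Re^{3/4}$ is optimal up to a constant factor.
Its first term is the cost of diffusion across the channel. Its second comes from spanwise
velocity that the shear confines to the centerline. In two dimensions the second term is
forced at the resonant parameters of Theorem~\ref{thm:double}, by a mode confined to the
unactuated wall. The double eigenvalues found there are stable. They limit the rate that
one input can reach, and do not conflict with stabilization by one input at an
unprescribed rate \cite{Mun11,Mun12}.

The exponent of $Re$ in two dimensions at a fixed rate remains open, as does the best
constant in the three-dimensional law.

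\appendix
\section{Proofs of supporting results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
With $V=-i\kappa\cI a$, the horizontal momentum equations are
\[
a_t=\nu\Lap a-ik_1Ua+ik_1U'\cI a-i\kappa p,\qquad
b_t=\nu\Lap b-ik_1Ub-ik_3U'\cI a .
\]
Since $a(0)=0$, the normal equation $p_y=-V_t+\nu\Lap V-ik_1UV$ is equivalent to
\[
-i\kappa p=\varpi+\kappa^2\big[\cI^2a_t-\nu m+ik_1\cI(U\cI a)\big],\qquad
m\coloneqq a-\kappa^2\cI^2a,
\]
with $\varpi=-i\kappa p(0)$. Substitute this in the equation for $a$ and use
$m''=\Lap a$. We get
\[
m_t=\nu\Lap m-ik_1N+\varpi,\qquad N\coloneqq Ua-U'\cI a-\kappa^2\cI(U\cI a).
\]
Now $N(0)=0$ and $N'=Um'-U''\cI a$, so $N=Um-\cI(U'm+U''\cI a)$. Finally
$\cI a=\cosh(\kappa\,\cdot)*m$ and $U''=-8$, which gives \eqref{eq:form}. Every step is
reversible, with the second display defining $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volt}]
Let $\cP_1,\cP_2$ be operators of the form \eqref{eq:P}, with smooth coefficients
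$(q_j,f_j)$ satisfying \eqref{eq:coef} and with $q_j$ scalar. Let $\mathsf V$ be the
identity plus a Volterra operator with smooth kernel $\cK$. Two integrations by parts show
that $\cP_2\mathsf V=\mathsf V\cP_1$ on $\cD$ if and only if
\[
\cK(y,0)=0,\qquad 2\tfrac{\mathrm d}{\mathrm dy}\cK(y,y)=(q_1-q_2)\mathrm{Id},\qquad
\cK_{yy}-\cK_{\eta\eta}=f_1-f_2+\mathcal N\cK,
\]
where
\[
\mathcal N\cK=(q_1(\eta)-q_2(y))\cK
+\int_\eta^y\big[\cK(y,s)f_1(s,\eta)-f_2(y,s)\cK(s,\eta)\big]\dd s .
\]
In the variables $\xi=y+\eta$ and $\sigma=y-\eta$, these conditions are equivalent to
\begin{equation}\label{eq:int}
\cK=\frac{\mathrm{Id}}2\int_{\sigma/2}^{\xi/2}(q_1-q_2)
+\frac14\int_\sigma^\xi\!\int_0^\sigma(f_1-f_2+\mathcal N\cK)\dd\sigma'\dd\xi' .
\end{equation}
Use the weight $\rho=e^{2\tau(2y-\eta)}=e^{\tau(\xi+3\sigma)}$. If $|\cK|\le\rho$, then
\eqref{eq:coef} gives $|\mathcal N\cK|\le(2+1+\frac13)\tau^2\rho$. Also
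$\frac14\int_\sigma^\xi\int_0^\sigma\rho\le\rho/(12\tau^2)$. So the right side of
\eqref{eq:int} is a contraction, with constant $1/3$, in the norm $\sup|\cK|/\rho$. The
terms without $\cK$ are at most $\tau^2\eta+\tau\rho/6\le\frac23\tau\rho$. There is
therefore a unique continuous solution, and $|\cK|\le\tau\rho$.

If $\cK\in C^j$, the right side of \eqref{eq:int} is in $C^{j+1}$, so $\cK$ is smooth. The
integrand of the double integral is at most $6\tau^3\rho$. Differentiating \eqref{eq:int}
once then gives $|\cK_y|\le C\tau^2\rho$.

The choice $(\cP_1,\cP_2)=(\partial_y^2,\cP)$ yields \eqref{eq:kernel}. The opposite
choice yields an operator $\mathsf V^\flat$ with the same bounds. The product
$\mathsf V^\flat\mathsf V$ intertwines $\partial_y^2$ with itself, so by uniqueness its
kernel is zero. Likewise $\mathsf V\mathsf V^\flat$ is the identity.
\end{proof}

\end{document}
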